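\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Equality in the Bounds on MLDR Codes\\ Over $\Z_{p^t}$ for Large Primes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alderson gave three Singleton-like bounds on the minimum Lee distance of linear codes of rank at least two over $\Z_{p^t}$, and asked whether infinite families of codes meet them when $p>3$. For every prime $p\ge5$ we construct codes of rank two that meet the most general of these bounds, with lengths in six arithmetic progressions of difference $(p^2-1)/2$. For all sufficiently large $p$ we prove that there are no other cases of equality. Along a seventh progression the optimum in rank two is then exactly $p^{t-1}$ below the general bound, and in all remaining cases each bound can be lowered by $p^{t-1}\lfloor (p-3)/4\rfloor$. For the general bound this amount is best possible.
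\end{abstract}

\section{Introduction}

Codes for the Lee metric go back to \cite{Lee}, and one of the oldest problems about them is how large their minimum distance can be. Wyner and Graham \cite{WG} found a bound of Plotkin type, and Chiang and Wolf \cite{CW} one of Singleton type. Byrne and Weger \cite{BW} carried the latter over to codes of given rank over $\Z_{p^t}$. They also characterized the codes meeting several earlier Singleton-like bounds, and found them to be sparse (see also \cite{BaW}). Alderson \cite{Ald} then obtained three sharper bounds, labelled (A), (B) and (C), in terms of the length $n$, the rank $K\ge2$ and the alphabet size. He asked whether infinite families of codes meet them when $p>3$, and how tight they are in general.

We answer the first question for every prime $p\ge5$, and find all cases of equality for sufficiently large $p$. Put $N=(p^2-1)/2$, and let $\N$ be the set of lengths
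\begin{equation}\label{eq:lengths}
\begin{gathered}
\lambda N+1,\quad \lambda N,\quad \lambda N-\tfrac{p-1}{2},\quad \lambda N-p+1\qquad(\lambda\ge1),\\
\lambda N-2p+1,\quad \lambda N-3p+1\qquad(\lambda\ge2).
\end{gathered}
\end{equation}
For $p\ge 5$ we show that (A) is met in rank two at every length in $\N$. For large $p$ the pattern stops there. On
\[
\N'=\{\lambda N-4p+1 \mid \lambda\ge2\}
\]
the best code of rank two misses (A) by exactly $p^{t-1}$. At every other length, and in every higher rank, (A) can be lowered by $p^{t-1}\lfloor(p-3)/4\rfloor$, and the lowered bound is again met by infinite families. Bounds (B) and (C) can be lowered by the same amount wherever they apply. The full statement is Theorem \ref{thm:main}. The threshold on $p$ is an absolute constant, for which we give no numerical value.

The codes of length $\lambda N$ are the known constant Lee weight codes \cite{Wood}, and the rest of the first row of (\ref{eq:lengths}) comes from them by padding or by deleting subspaces in the manner of Solomon and Stiffler \cite{SS}. The second row requires deleting affine lines as well. Most of the work lies in the converse. The idempotent theorem of Green and Sanders \cite{GS} reduces it to a question about integer combinations of triangle waves, which we solve exactly in Theorem \ref{thm:circle}.

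\section{Preliminaries}

\subsection{Lee Weight and MLDR Codes}

Throughout, $p\ge5$ is prime. The \emph{Lee weight} of $a\in\Z_q=\{0,\dots,q-1\}$ is $|a|=\min\{a,q-a\}$, and that of a word is the sum over its entries. A \emph{linear code} $\C$ is a submodule of $\Z_q^n$. Its \emph{rank} is its least number of generators, and $d_L(\C)$ is the least Lee weight of a nonzero codeword. As in \cite{Ald}, $\Phi(n,K,p^t)$ denotes the largest value of $d_L$ among linear codes of length $n$ and rank $K$ over $\Z_{p^t}$. Codes achieving it are called MLDR (Maximum Lee Distance with respect to Rank) codes. We write
\[
\mu_p=\frac{p+1}{4},\qquad \omega=\frac{p^2-1}{8}=\frac12\sum_{a\in\Z_p}|a|,\qquad
\Delta=\left\lfloor\frac{p-3}{4}\right\rfloor=\lfloor\mu_p\rfloor-1 .
\]

The nonzero multiples of a word over $\Z_p$ of Hamming weight $\ell$ have mean Lee weight $\mu_p\ell$. Call the word \emph{balanced} if the number of its entries equal to $\pm a$ is the same for all $a\neq0$. Shortening a code at one position gives
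\begin{equation}\label{eq:short}
\Phi(n,K,p)\le\Phi(n-1,K-1,p)\qquad(K\ge2).
\end{equation}

\subsection{Some Established Bounds}

The bound of Wyner and Graham \cite{WG} reads, in ranks two and three,
\begin{equation}\label{eq:WG}
\Phi(n,2,p)\le\frac{pn}{4},\qquad \Phi(n,3,p)\le\frac p4\left(n-\frac{n}{p^2+p+1}\right).
\end{equation}
To state Alderson's bounds, put $h(r)=r-\lceil r/(p+1)\rceil=\lfloor pr/(p+1)\rfloor$ and
\[
A(r)=\lfloor\mu_ph(r)\rfloor,\qquad B(r)=\lfloor\mu_p(r-2)\rfloor,\qquad
C(r)=\left\lfloor\mu_p(r-1)\frac{p-1}{p}\right\rfloor+1 .
\]

\begin{theorem}[{\cite[Theorem 27]{Ald}}]\label{thm:Ald}
Let $t\ge1$, $n\ge K\ge2$ and $r=n-K+2$.
\begin{enumerate}
\item[(A)] $\Phi(n,K,p^t)\le p^{t-1}A(r)$.
\item[(B)] If $K\ge p$ and $n>K+1$, or if $K\le p$ and $n>p+1$, then $\Phi(n,K,p^t)\le p^{t-1}B(r)$.
\item[(C)] If $K+1\le n\le p+1$, then $\Phi(n,K,p^t)\le p^{t-1}C(r)$.
\end{enumerate}
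\end{theorem}

Since $h(r)\ge p(r-1)/(p+1)$ and $2\mu_p$ is an integer,
\begin{equation}\label{eq:Alow}
A(r)\ge\frac p4(r-1)-\frac12 .
\end{equation}

\subsection{Column Multiplicities and the Triangle Wave}

Let $G$ be a $K\times n$ generator matrix of a code of rank $K$ over $\Z_p$, and let $V=\Z_p^K$. For $0\neq g\in V$ let $m(g)$ be the number of columns of $G$ equal to $g$ or $-g$, and put $m(0)=0$. The Lee weight of $xG$ is
\[
w(x)=\frac12\sum_{g\in V}m(g)\,|x\cdot g| .
\]
Conversely, an even function $m$ from $V\setminus\{0\}$ to the nonnegative integers defines a code of length $\frac12\sum m(g)$. It has rank $K$ if $w(x)>0$ for all $x\ne0$.

Let $\|y\|$ be the distance from $y\in\R$ to the nearest integer. The \emph{triangle wave} is
\begin{equation}\label{eq:wave}
\Lambda(y)=1-4\|y\|=\frac{8}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos2\pi jy}{j^2}.
\end{equation}
It satisfies $\Lambda(y+\frac12)=-\Lambda(y)$, and $|a|=\frac p4(1-\Lambda(a/p))$ for $a\in\Z_p$. For even $f$ on $V$ write $\hat f(x)=\sum_gf(g)\cos(2\pi x\cdot g/p)$. Separating the terms of (\ref{eq:wave}) with $p\mid j$ gives
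\begin{equation}\label{eq:fourier}
w(x)=\frac{\omega}{p}\Big(\hat m(0)-\sum_j\gamma_j\,\hat m(jx)\Big),\qquad
\gamma_j=\frac{8}{\pi^2j^2}\cdot\frac{p^2}{p^2-1},
\end{equation}
where $j$ runs over the odd positive integers prime to $p$. Here $\sum_j\gamma_j=1$ and $\gamma_1>4/5$.

The \emph{algebra norm} of an even function $f$ is $\|f\|_A=p^{-K}\sum_x|\hat f(x)|$. We need the following case of the quantitative idempotent theorem.

\begin{theorem}[{\cite[Theorem 1.3]{GS}}]\label{thm:GS}
For each $M$ there is an $L$, depending only on $M$, such that every even $f:V\to\Z$ with $\|f\|_A\le M$ is a sum of at most $L$ functions $\pm\one_X$, each $X$ being a coset of a subspace of $V$.
\end{theorem}

\section{New Constructions and Bounds}

We work over $\Z_p$ first, and pass to $\Z_{p^t}$ in Section \ref{sec:pt}.

\subsection{Constructions Over $\Z_p$, $p\ge5$}

\begin{lemma}\label{lem:lengths}
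Let $\sigma=1$, or $\sigma=2j$ with $0\le j<p$, and let $\lambda$ be an integer with $\lambda p>\sigma$. The solutions of $h(n)=\frac{p-1}2(\lambda p-\sigma)$ are
\[
n\in\{\lambda N,\lambda N+1\}\ \ (\sigma=0),\qquad n=\lambda N-\tfrac{p-1}2\ \ (\sigma=1),\qquad n=\lambda N-jp+1\ \ (\sigma=2j>0).
\]
For these lengths, $A(n)=\omega(\lambda p-\sigma)$.
\end{lemma}

\begin{proof}
We have $\lceil n/(p+1)\rceil=\lambda\frac{p-1}2$ for $n=\lambda N$ and $n=\lambda N-\frac{p-1}2$, and $\lceil n/(p+1)\rceil=\lambda\frac{p-1}2-j+1$ for $n=\lambda N-jp+1$. So the listed lengths are solutions. There are no others, since $h$ is nondecreasing and $h(n+1)=h(n)$ only when $p+1$ divides $n$.
\end{proof}

\begin{theorem}\label{thm:constr}
Let $p\ge5$ be prime.
\begin{enumerate}
\item If $n\in\N$, then $\Phi(n,2,p)=A(n)$.
\item If $p\ge7$ and $n\in\N'$, then $\Phi(n,2,p)\ge A(n)-1$.
\item If $n=\lambda N+2$ or $n=\lambda N-1$ with $\lambda\ge1$, then $\Phi(n,2,p)\ge A(n)-\Delta$.
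\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:Ald} only lower bounds are needed. Start from $m=\lambda$ on $\Z_p^2\setminus\{0\}$. This code has length $\lambda N$ and constant Lee weight $\lambda p\omega$, and a zero coordinate may be appended. Lowering $m$ by one on a line through the origin removes $\frac{p-1}2$ columns and lowers each weight by $0$ or $\omega$. Doing so on one line, or on two distinct lines, completes the first row of (\ref{eq:lengths}), by Lemma \ref{lem:lengths}.

Now let $\lambda\ge2$, and let $a_1,\dots,a_{j-1}$ be nonzero and distinct up to sign. Starting again from $m=\lambda$, lower $m$ by two on the line $g_1=0$ and by one on each line $g_1=\pm a_s$. The length becomes $n=\lambda N-jp+1$. If $x_2\neq0$, then $x\cdot g$ runs through $\Z_p$ on each of these lines. Hence
\begin{equation}\label{eq:constr}
w(x)=\begin{cases}\omega(\lambda p-2j)=A(n)&\text{if }x_2\ne0,\\[2pt]
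A(n)+\frac{j(p^2-1)}{4}-p\sum_{s}|a_sx_1|&\text{if }x_2=0,\ x_1\neq0.\end{cases}
\end{equation}
Take $a_s=s$. For all $y\in\Z_p$,
\[
|y|\le\frac{p-1}2,\qquad |y|+|2y|\le\frac{3p-1}{4},\qquad |y|+|2y|+|3y|\le p .
\]
Indeed, the second sum is the integer $\min\{3|y|,\,p-|y|\}\le 3p/4$, and the third is the sum of the distances between three points of a cycle of length $p$. So the second line of (\ref{eq:constr}) is at least $A(n)$ for $j=2,3$, and at least $A(n)-1$ for $j=4$. This proves parts 1 and 2.

For part 3, appending the $2\times2$ identity matrix to the constant weight code gives distance $\lambda p\omega+1$, while $A(\lambda N+2)=\lambda p\omega+\lfloor\mu_p\rfloor$. Deleting one column gives distance $\lambda p\omega-\frac{p-1}2$, while $A(\lambda N-1)=\lambda p\omega-\lceil\mu_p\rceil$. In both cases the difference is $\Delta$.
\end{proof}

\subsection{Sums of Triangle Waves}

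A classical way to bound the top coefficient of a nonnegative cosine polynomial is to average over the points where the top term is least. The next lemma shows that this also works for triangle waves, once the points are suitably weighted.

\begin{lemma}\label{lem:quad}
Let $f(y)=\sum_{a\ge0}k_a\Lambda(ay)$ be a finite real sum with $f\ge0$ on $\R$. Let $q\ge1$ be an integer and $\eta=\pm1$. Then $\sum_{s\ge0}\eta^sk_{sq}\ge0$. If equality holds, then
\begin{equation}\label{eq:alias}
\sum_{s\in\Z}\eta^sk_{a+sq}=0\qquad\text{whenever }q\nmid a,
\end{equation}
with the convention $k_{-a}=k_a$.
\end{lemma}

\begin{proof}
Put $f^*(y)=\sum_{a\ge0} k_a\cos2\pi ay$. M\"obius inversion of (\ref{eq:wave}) gives
\begin{equation}\label{eq:mob}
f^*(y)=\frac{\pi^2}{8}\sum_{j\text{ odd}}\frac{\operatorname{mob}(j)}{j^2}f(jy),
\end{equation}
where $\operatorname{mob}$ is the M\"obius function. Let $Z\subset\R/\Z$ consist of the $q$ points $b/2q$ with $(-1)^b=\eta$. For odd $j$, multiplication by $j$ maps $Z$ onto the set of $b/2q\in Z$ with $\gcd(j,q)\mid b$, and each fibre has size $\gcd(j,q)$. Summing (\ref{eq:mob}) over $Z$ and factoring the sum over $j$, we obtain
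\[
q\sum_{s\ge0}\eta^sk_{sq}=\sum_{y\in Z}f^*(y)
=\frac{\pi^2}{8}\sum_{b/2q\in Z}f\Big(\frac b{2q}\Big)\prod_{\ell\nmid q}\Big(1-\frac1{\ell^{2}}\Big)\prod_{\ell\mid\gcd(b,q)}\Big(1-\frac1\ell\Big),
\]
where $\ell$ runs over odd primes. All the weights are positive, which proves the inequality. In case of equality $f$ vanishes on $Z$, and by (\ref{eq:mob}) so does $f^*$. Multiplying $f^*(y)$ by $e^{-2\pi iay}$ and summing over $Z$ gives (\ref{eq:alias}).
\end{proof}

\begin{theorem}\label{thm:circle}
Let $S(y)=\sum_{a\ge1}k_a\Lambda(ay)$ be a finite sum with integer coefficients, not all zero. If $S\ge-1$ on $\R$, then $S$ has one of the following forms, where $\epsilon,\epsilon'\in\{\pm1\}$:
\begin{enumerate}
\item[(I)] $\epsilon\Lambda(ay)$;
\item[(II)] $\epsilon\Lambda(ay)+\Lambda(2ay)$;
\item[(III)] $\epsilon\Lambda(ay)+\epsilon'\Lambda(by)+\epsilon\epsilon'\Lambda((a+b)y)$, with $a\le b$, and $\epsilon=\epsilon'$ if $a=b$.
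\end{enumerate}
\end{theorem}

\begin{proof}
Call $a\ge 1$ a \emph{frequency} if $k_a\ne0$, and let $c$ be the largest one. Apply Lemma \ref{lem:quad} to $1+S$ with $q=c$ and $\eta=-\operatorname{sgn}k_c$. It gives $1-|k_c|\ge0$, so equality holds, and (\ref{eq:alias}) becomes
\begin{equation}\label{eq:palin}
k_{c-v}=k_ck_v\qquad(0<v<c).
\end{equation}
If $c$ is the only frequency, we have (I). Otherwise let $b$ be the second largest. By (\ref{eq:palin}), $a=c-b$ is the smallest, so $b\ge c/2$. We now apply Lemma \ref{lem:quad} with $q=b$ and $\eta=-\operatorname{sgn}k_b$.

If $b=c/2$, the only frequencies are $b$ and $2b$, and (\ref{eq:palin}) forces $k_c=1$. The lemma gives $2-|k_b|\ge0$, so we have (II), or (III) with $a=b$.

If $b>c/2$, the lemma gives $1-|k_b|\ge0$, so equality holds again. Also $k_a=k_bk_c$. It remains to exclude frequencies strictly between $a$ and $b$. Suppose $v$ is the least of these. By (\ref{eq:palin}), $c-v$ is also such a frequency. Equation (\ref{eq:alias}) for the class of $c-v$ modulo $b$ reads
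\[
k_{c-v}=k_bk_{v-a}-k_{b+v-a},
\]
since all other indices exceed $c$ in absolute value. The only frequency below $v$ is $a$, and the only one above $b$ is $c$. So both terms on the right vanish if $v\ne2a$, while for $v=2a$ the right side is $k_bk_a-k_c=0$. Thus $k_{c-v}=0$, a contradiction.
\end{proof}

Form (III) is an analogue of the theta quarks of \cite{GSZ}, where the second Bernoulli polynomial plays the part of $\Lambda$. We need one further property of it. Choose $\theta,\theta'\in\{0,\frac12\}$ with $\Lambda(\theta)=\epsilon$ and $\Lambda(\theta')=\epsilon'$, and put $u=ay+\theta$, $v=by+\theta'$. Then $S=\Lambda(u)+\Lambda(v)+\Lambda(u+v)$, which equals $-1$ throughout the open set
\[
\Omega=\{(u,v) \mid 0<u<\tfrac12,\ 0<v<\tfrac12,\ u+v>\tfrac12\}\pmod 1.
\]

\begin{lemma}\label{lem:open}
For every form (III) there is a real $y$ with $(u,v)\in\Omega$.
\end{lemma}

\begin{proof}
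Consider the $y$ with $u+v\equiv\frac12$. If $a<b$, then $u$ takes $(a+b)/\gcd(a,b)\ge3$ values modulo $1$ on this set. If $a=b$, then $u=v\equiv\pm\frac14$. So we can choose such a $y$ with $u\not\equiv0,\frac12$. Replacing $y$ by $-y$ if necessary, we have $0<u<\frac12$ and $v=\frac12-u$ modulo $1$. Now increase $y$ slightly.
\end{proof}

Next we transfer the classification to $\Z_p$. For even $F:\Z_p\to\Z$, put
\[
S_F(y)=\frac12\sum_{a\ne0}F(a)\Lambda(ay/p),\qquad
D_F(y)=\frac12\sum_{a\ne0}F(a)\big(|ay|-\mu_p\big)=-\frac{pS_F(y)+S_F(0)}{4}.
\]

\begin{lemma}\label{lem:modp}
For each $L$ there is a $\delta>0$ such that the following holds for all sufficiently large $p$. Let $F:\Z_p\to\Z$ be even and not identically zero on $\Z_p\setminus\{0\}$, with $\ell^1$-norm at most $L$.
\begin{enumerate}
\item Some $y\neq0$ has $D_F(y)\ge\Delta$, and hence $S_F(y)\le-1+(L+5)/p$.
\item If $S_F(y)\ge-1-\delta$ for all $y\ne0$, then $S_F(0)\in\{-1,0,1,2,3\}$. If moreover $S_F(0)=3$, then $S_F(y)=-1$ for some $y\ne0$.
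\end{enumerate}
\end{lemma}

\begin{proof}
We claim that, for suitable $\delta$ and large $p$, the hypothesis of part 2 implies the following: $S_F$ has one of the forms (I)--(III), evaluated at $y/p$ and with nonzero frequencies in $\Z_p$, and in case (III) it takes the value $-1$ at some $y\ne0$.

Suppose not. Then there are counterexamples $S_\nu$ with $p_\nu\to\infty$ and $S_\nu\ge-1-1/\nu$ away from $0$. Passing to a subsequence, we may write
\[
S_\nu(y)=\sum_{s=1}^{r}k_s\Lambda(a_{\nu,s}y/p_\nu),
\]
where $r\ge1$ and the nonzero integers $k_s$ are fixed, and the $a_{\nu,s}\in\Z_{p_\nu}$ are nonzero and distinct up to sign. By a diagonal argument we may assume that, for each $z\in\Z^r$, the relation $\sum_s z_sa_{\nu,s}=0$ either holds for all large $\nu$ or fails for all large $\nu$. Let $R$ be the group of $z$ for which it holds. Since $p_\nu\to\infty$, the quotient $\Z^r/R$ is torsion free, and we identify it with some $\Z^{d}$. The images $\alpha_1,\dots,\alpha_r\in\Z^d$ of the unit vectors are nonzero and distinct up to sign.

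Let $H=\{(\alpha_s\cdot\xi)_{s}\mid\xi\in\R^d\}\subseteq(\R/\Z)^r$. The uniform measure on the points $(a_{\nu,s}y/p_\nu)_s$, $y\in\Z_{p_\nu}$, converges weakly to Haar measure on $H$, because its Fourier coefficients converge to the indicator function of $R$. Therefore every open set meeting $H$ contains one of these points with $y\ne0$, once $\nu$ is large. In particular $\sum_s k_s\Lambda(y_s)\ge-1$ for all $(y_s)_s\in H$.

Choose $\xi\in\Z^d$ orthogonal to no nonzero sum of at most three vectors $\pm\alpha_s$, repetitions allowed, and put $b_s=\alpha_s\cdot\xi$. After changing the signs of some $a_{\nu,s}$ and $\alpha_s$, the $b_s$ are distinct positive integers. As $(b_sy)_s\in H$ for all real $y$, Theorem \ref{thm:circle} applies to $\sum_s k_s\Lambda(b_sy)$. Any relation $b_1+b_2=b_3$ or $2b_1=b_2$ holds for the $\alpha_s$, by the choice of $\xi$, and so for the $a_{\nu,s}$ when $\nu$ is large. Thus $S_\nu$ has the same form. In case (III), Lemma \ref{lem:open} shows that the open condition $(u,v)\in\Omega$ holds somewhere on $H$, so $S_\nu(y)=-1$ for some $y\neq0$. This contradiction proves the claim.

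Part 2 follows, since $S_F(0)$ is $\pm1$ in case (I), $0$ or $2$ in case (II), and $-1$ or $3$ in case (III).

For part 1, if $S_F(y)<-1-\delta$ for some $y\ne0$, then $D_F(y)\ge(p+p\delta-L)/4\ge\Delta$ for large $p$. Otherwise the claim applies.
\begin{itemize}
\item In case (I), take $ay=\frac{p-1}{2}$ if $\epsilon=1$, and $ay=1$ if $\epsilon=-1$. Then $D_F(y)=\frac{p-3}4$.
\item In case (II) with $\epsilon=1$, take $ay=\lceil p/4\rceil$. Then $D_F(y)=\frac{p-1}2-\lceil p/4\rceil=\Delta$.
\item In case (II) with $\epsilon=-1$, take $ay=\lfloor p/4\rfloor$. Then $D_F(y)=\lfloor p/4\rfloor$.
\item In case (III), take $y$ with $S_F(y)=-1$. Then $D_F(y)\ge\frac{p-3}4$.
\end{itemize}
The bound on $S_F(y)$ follows from $4\Delta\ge p-5$.
\end{proof}

\subsection{Bounds for Linear Codes Over $\Z_p$, $p$ Large}

A code whose minimum weight is close to its mean weight has very regular columns. The comparison of $L^1$-norms in the next proof is the one used by Radchenko in \cite[Lemma 4.2]{GSZ}.

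\begin{lemma}\label{lem:struct}
There is an absolute constant $L$ with the following property. Let $\C$ be a linear code over $\Z_p$ whose nonzero words have mean Lee weight $\bar w\le d_L(\C)+p$. Then, on $V\setminus\{0\}$, the function $m$ is an integer constant plus at most $L$ functions $\pm\one_X$, each $X$ being a coset of a proper subspace.
\end{lemma}

\begin{proof}
Let $\mathbb{E}$ denote the mean over $x\ne0$, and put $c=\mathbb{E}\,\hat m$. Since $w-\bar w\ge-p$ has mean zero, $\mathbb{E}|w-\bar w|\le2p$. Each map $x\mapsto jx$ in (\ref{eq:fourier}) permutes the nonzero vectors, so
\[
\mathbb{E}|w-\bar w|\ge\frac\omega p\Big(\gamma_1-\sum_{j>1}\gamma_j\Big)\mathbb{E}|\hat m-c|\ge\frac{3p}{25}\cdot\frac35\,\mathbb{E}|\hat m-c| .
\]
Thus $\mathbb{E}|\hat m-c|\le28$. If the constant $c'$ is chosen so that $m-c\one_{\{0\}}-c'$ has sum zero, then this function has algebra norm at most $28$. The integer-valued function $m-\lfloor c\rfloor\one_{\{0\}}-\lfloor c'\rfloor$ therefore has norm at most $30$, and Theorem \ref{thm:GS} applies.
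\end{proof}

Wood \cite{Wood} showed that a code of rank one over $\Z_p$ has constant Lee weight only if its words are balanced. For large $p$ we obtain a stable form of this.

\begin{theorem}\label{thm:rank1}
Let $p$ be sufficiently large. If a word over $\Z_p$ of Hamming weight $\ell$ is not balanced, then one of its nonzero multiples has Lee weight at most $\lfloor\mu_p\ell\rfloor-\Delta$.
\end{theorem}

\begin{proof}
Weights are integers, so otherwise every nonzero multiple has weight greater than $\mu_p\ell-\Delta$. Lemma \ref{lem:struct} then applies to the code spanned by the word. It gives $m=\lambda-F$ on $\Z_p\setminus\{0\}$, where $\lambda$ is an integer and $F$ is even with $\ell^1$-norm at most $L$. The word is not balanced, so $F$ does not vanish identically there. For $y\ne0$ we have $\mu_p\ell-w(y)=D_F(y)$, and Lemma \ref{lem:modp}(1) gives a contradiction.
\end{proof}

\begin{theorem}\label{thm:rank2}
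Let $p$ be sufficiently large, and let $\C$ be a linear code of length $n$ and rank two over $\Z_p$ with $d_L(\C)>A(n)-\Delta$. Then either $n\in\N$, or $n\in\N'$ and $d_L(\C)\le A(n)-1$.
\end{theorem}

\begin{proof}
All implied constants are absolute. Write $h=h(n)$ and $A=A(n)$. For each of the $p+1$ one-dimensional subspaces $P$ of $V$, fix a generator $x_P$, and let $h_P$ be the Hamming weight of $x_PG$.

If some $h_P\le h-1$, then averaging gives $d_L(\C)\le A-\lfloor\mu_p\rfloor$, contrary to assumption. Each nonzero column contributes to exactly $p$ of the $h_P$. Hence
\begin{equation}\label{eq:budget}
h_P\ge h\ \text{ for all }P,\qquad\sum_P(h_P-h)\le pn-(p+1)h\le p .
\end{equation}
In particular some $P_0$ has $h_{P_0}=h$. By Theorem \ref{thm:rank1}, every codeword of Hamming weight $h$ is balanced.

\emph{Step 1: the columns.} By (\ref{eq:budget}), the mean Lee weight is less than $\mu_p(h+1)\le d_L(\C)+p$. Lemma \ref{lem:struct} applies, and the cosets in it are lines and points. Grouping the lines by direction, we get
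\[
m(g)=\lambda-\sum_PF_P(x_P\cdot g)-F_*(g)\qquad(g\ne0).
\]
Here $\lambda\in\Z$, $F_P:\Z_p\to\Z$, $F_*:V\setminus\{0\}\to\Z$, and the $\ell^1$-norms of the $F_P$ and $F_*$ sum to at most $L$. On the line $x_P\cdot g=a$, all but $O(1)$ points have $m(g)=\lambda-F_P(a)$. As $m$ is even and nonnegative, each $F_P$ is even and $F_P\le\lambda$.

Put $\sigma_P=\sum_aF_P(a)$, $\sigma=\sum_P\sigma_P$ and $\kappa=\lambda p-\sigma$. For $a\ne0$, let $M_P(a)$ be the number of entries of $x_PG$ equal to $\pm a$. Summing $m$ along the line $x_P\cdot g=a$, and then summing over $a\neq0$, gives
\begin{align}
M_P(a)&=\kappa+\sigma_P-pF_P(a)-\sum_{x_P\cdot g=a}F_*(g),\label{eq:M}\\
2h_P&=(p-1)\kappa+pF_P(0)-\sigma_P-\sum_{x_P\cdot g\ne0}F_*(g).\label{eq:hP}
\end{align}

\emph{Step 2: the Hamming weights.} Call $P$ \emph{generic} if $F_P=0$ and $g\mapsto x_P\cdot g$ is injective on $\operatorname{supp}F_*\cup\{0\}$. All but $O(1)$ of the $P$ are generic. By (\ref{eq:budget}), some generic $P$ has $h\le h_P\le h+1$, so (\ref{eq:hP}) gives $2h=(p-1)\kappa+O(1)$.

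On the other hand $M_{P_0}$ is constant, and by (\ref{eq:M}) its value must be $\kappa+\sigma_{P_0}$. Thus $2h=(p-1)(\kappa+\sigma_{P_0})$. It follows that $\sigma_{P_0}=0$, and so
\begin{equation}\label{eq:h}
h=\tfrac{p-1}{2}(\lambda p-\sigma),\qquad A=\omega\kappa .
\end{equation}
Now (\ref{eq:hP}) reads $h_P-h=\frac p2F_P(0)+O(1)$. At most $L$ of the $F_P$ are nonzero, so (\ref{eq:budget}) yields
\begin{equation}\label{eq:two}
F_P(0)\ge0\ \text{ for all }P,\qquad\sum_PF_P(0)\le2 .
\end{equation}

\emph{Step 3: the Lee weights.} Write $S_P=S_{F_P}$, so that $\sigma_P=F_P(0)+2S_P(0)$. For $y\ne0$, substituting (\ref{eq:M}) into $w(yx_P)=\frac12\sum_{a\ne0}M_P(a)|ay|$ gives
\begin{equation}\label{eq:w}
w(yx_P)-A=\frac{p^2}{8}\big(F_P(0)+2S_P(y)\big)-\frac{\sigma_P}{8}-\frac12\sum_gF_*(g)\,|yx_P\cdot g| .
\end{equation}
The left side exceeds $-\Delta$ and the last two terms are $O(p)$. Hence
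\[
S_P(y)\ge-\tfrac12F_P(0)-O(1/p)\qquad(y\ne0).
\]
If $F_P(0)\le1$, then Lemma \ref{lem:modp}(1) shows that $F_P$ vanishes away from $0$, so $\sigma_P=F_P(0)$. If this is the case for every $P$, then $\sigma\in\{0,1,2\}$ by (\ref{eq:two}), and $\lambda\ge1$ because $h>0$.

Otherwise some $Q$ has $F_Q(0)=2$. Then $\lambda\ge2$, and all other $F_P$ are zero. Either $S_Q=0$, or Lemma \ref{lem:modp}(2) applies to $F_Q$. So
\[
\sigma=\sigma_Q=2+2S_Q(0)\in\{0,2,4,6,8\}.
\]
By (\ref{eq:h}) and Lemma \ref{lem:lengths}, in both cases $n\in\N$ unless $\sigma=8$, when $n\in\N'$.

\emph{Step 4: the case $\sigma=8$.} Here $h_Q-h=p-O(1)$. By (\ref{eq:budget}), some generic $P$ has $h_P=h$, so $M_P$ is constant. By (\ref{eq:M}) and genericity, this forces $F_*=0$. Since $S_Q(0)=3$, Lemma \ref{lem:modp}(2) provides $y\neq0$ with $S_Q(y)=-1$. Then (\ref{eq:w}) gives $w(yx_Q)=A-1$.
\end{proof}

For higher ranks, and for bounds (B) and (C), a crude estimate suffices. Its first part uses a third moment, in the spirit of the lower bounds on the second eigenvalue of a graph due to Balla, to Ihringer, and to R\"aty, Sudakov and Tomon (see \cite[Section 1.4]{RST}).

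\begin{lemma}\label{lem:cubic}
If $1250\le n\le p^K/8$ and $n\ge K$, then $\Phi(n,K,p)\le\frac p4(n-3)$. If $2\le n<1250$ and $p$ is sufficiently large, then $\Phi(n,2,p)\le p/8$.
\end{lemma}

\begin{proof}
Suppose a code violates the first claim. Replacing zero columns by nonzero ones, we may assume $\hat m(0)=2n$. Put $m'(g)=\sum_j\gamma_jm(j^{-1}g)$ and $\rho=2n/p^K\le\frac14$. Since $d_L>\frac\omega p(2n-6)$, equation (\ref{eq:fourier}) gives $\widehat{m'}(x)\le6$ for $x\ne0$. So $f=6\cdot\one_{\{0\}}+\rho-m'$ has $\hat f\ge0$ everywhere, and
\[
\sum_gf(g)^3=p^{-2K}\sum_{x+y+z=0}\hat f(x)\hat f(y)\hat f(z)\ge0 .
\]
Where $m(g)\ge1$ we have $m'(g)-\rho\ge0.55\,m(g)$, and elsewhere $m'(g)-\rho\ge-\rho$. Therefore
\[
245>(6+\rho)^3\ge\sum_{g\ne0}(m'(g)-\rho)^3\ge2n\,(0.55^3-\rho^2)>n/5,
\]
which contradicts $n\ge1250$.

For the second claim, split $\Z_p$ into $8n$ arcs of diameter at most $p/(8n)$. If $p^2>(8n)^n$, then two distinct codewords lie in the same arc in every coordinate.
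\end{proof}

\subsection{Codes Over $\Z_q$, $q=p^t$}\label{sec:pt}

\begin{lemma}\label{lem:lift}
For all $t\ge1$, $\Phi(n,K,p^t)=p^{t-1}\Phi(n,K,p)$.
\end{lemma}

\begin{proof}
The inequality $\le$ is \cite[Lemma 24]{Ald}. The embedding $a\mapsto p^{t-1}a$ of $\Z_p$ in $\Z_{p^t}$ preserves the rank of a code and multiplies Lee weights by $p^{t-1}$, which gives the reverse inequality.
\end{proof}

Combining the preceding results gives the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0$ such that the following hold for all primes $p\ge p_0$, all $t\ge1$ and all $n\ge K\ge2$, with $r=n-K+2$. Part 1 holds for every prime $p\ge5$.
\begin{enumerate}
\item If $K=2$ and $n\in\N$, then $\Phi(n,K,p^t)=p^{t-1}A(r)$.
\item If $K=2$ and $n\in\N'$, then $\Phi(n,K,p^t)=p^{t-1}(A(r)-1)$.
\item In all other cases,
\[
\Phi(n,K,p^t)\le p^{t-1}\left(A(r)-\left\lfloor\frac{p-3}4\right\rfloor\right).
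\]
Equality holds if $K=2$ and $n=\lambda N+2$ or $n=\lambda N-1$ with $\lambda\ge1$.
\item Under the hypotheses of (B), $\Phi(n,K,p^t)\le p^{t-1}(B(r)-\Delta)$. Under those of (C), $\Phi(n,K,p^t)\le p^{t-1}(C(r)-\Delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lift} we may take $t=1$. For $K=2$, parts 1--3 follow from Theorems \ref{thm:constr} and \ref{thm:rank2}, since the nine progressions involved are pairwise disjoint for large $p$.

Let $K\ge3$. By (\ref{eq:short}), $\Phi(n,K,p)\le\Phi(r+1,3,p)\le\Phi(r,2,p)$. This proves part 3 unless $r\in\N\cup\N'$, in which case $r\ge1250$. We then have $\Phi(r+1,3,p)\le\frac p4(r-2)$, by Lemma \ref{lem:cubic} if $r+1\le p^3/8$, and by (\ref{eq:WG}) if $r+1\ge3(p^2+p+1)$. These two ranges cover all $r$, and $\frac p4(r-2)<A(r)-\Delta$ by (\ref{eq:Alow}).

For part 4, note that (B) requires $r\ge4$, and (C) requires $3\le r\le p+1$. By (\ref{eq:short}) it suffices to bound $\Phi(r,2,p)$.
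\begin{itemize}
\item If $r=3$, then $C(r)=\frac{p+1}2$, and $\Phi(r,2,p)\le p/8$ by Lemma \ref{lem:cubic}.
\item If $4\le r\le p+1$, then Lemma \ref{lem:cubic} gives $\Phi(r,2,p)\le\lfloor\mu_p(r-3)\rfloor\le B(r)-\Delta$. Also $B(r)\le C(r)$ in this range.
\item If $p+2\le r\le2p+2$, then $A(r)=B(r)$ and $r\notin\N\cup\N'$, so part 3 applies.
\item If $r>2p+2$, then $h(r)\le r-3$, so $A(r)\le B(r)-\lfloor\mu_p\rfloor$. \qedhere
\end{itemize}
\end{proof}

Even when the small primes are included, nontrivial infinite families can only meet bound (A), and only in rank two.

\begin{corollary}\label{cor:finite}
There are only finitely many triples $(n,K,p)$ with $p\ge5$ and $n>K\ge2$ at which (B) or (C) is attained, or at which $K\ge3$ and (A) is attained.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:lift}, attainment does not depend on $t$, and by Theorem \ref{thm:main} we may fix $p$. Bound (C) then concerns finitely many pairs $(n,K)$. If (B) is attained, then $A(r)\ge B(r)$, so $r\le2p+2$. If (A) is attained with $K\ge3$, then (\ref{eq:short}), (\ref{eq:WG}) and (\ref{eq:Alow}) give $r+1<3(p^2+p+1)$. In both cases $n-K$ is bounded and the distance is at least $2\mu_p\ge3$. Lee balls of radius one about the codewords are then disjoint, so $2n+1\le p^{n-K}$, and $n$ is bounded too.
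\end{proof}

\section{Some Comparisons}

Table \ref{tab} compares the earlier bounds with the exact values from Theorem \ref{thm:constr}, for $p=11$ and $\lambda=2$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\hline
$n$ & 88 & 99 & 110 & 115 & 120 & 121\\
\hline
$\mu_p(n-1)$, from \cite{CW,BW} & 261 & 294 & 327 & 342 & 357 & 360\\
Bound (B) & 258 & 291 & 324 & 339 & 354 & 357\\
Wyner--Graham (\ref{eq:WG}) & 242 & 272 & 302 & 316 & 330 & 332\\
Bound (A) $=\Phi(n,2,11)$ & 240 & 270 & 300 & 315 & 330 & 330\\
\hline
\end{tabular}
\caption{Upper bounds and exact values of $\Phi(n,2,11)$.}\label{tab}
\end{table}

Theorem \ref{thm:rank1} also sharpens \cite[Lemma 22]{Ald}. Let $\C$ be a linear code over $\Z_p$ whose minimum Hamming distance $d$ is not divisible by $\frac{p-1}2$. That lemma gives $d_L(\C)<\mu_pd$. A word of Hamming weight $d$ cannot be balanced, so for large $p$ we have
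\[
d_L(\C)\le\lfloor\mu_pd\rfloor-\Delta .
\]
The code spanned by a balanced word with one more nonzero entry appended attains this.

Some restriction on $p$ is needed in Theorem \ref{thm:main}. A code over $\Z_5$ meeting (C) appears in \cite[Example 19]{Ald}, and a small prime may have further infinite families meeting (A).

\begin{example}\label{ex:17}
Let $p=17$ and $j=5$, and take $(a_1,\dots,a_4)=(1,2,4,8)$ in (\ref{eq:constr}). These are the quadratic residues up to sign, so $\sum_s|a_sx_1|$ is $15$ or $21$. Since $j(p^2-1)/4=360>17\cdot21$, bound (A) is attained at every length $144\lambda-84$ with $\lambda\ge2$. None of these lengths lies in $\N\cup\N'$.
\end{example}

\section{Conclusion and Questions}

For every prime $p\ge5$, bound (A) of \cite{Ald} is met by infinite families of MLDR codes of rank two. For sufficiently large $p$ we have found all parameters at which any of the three bounds is met. We have also shown that $p^{t-1}\lfloor(p-3)/4\rfloor$ is the largest amount that can be subtracted from (A) at all parameters outside the seven exceptional progressions.

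Our proof uses compactness and the idempotent theorem, and it gives no numerical value for $p_0$. Example \ref{ex:17} shows that $p_0>17$. What is the least admissible value, and which further progressions occur below it? A first step would be to decide whether Theorem \ref{thm:rank1} holds for every prime $p\ge5$.

\begin{thebibliography}{99}
\bibitem{Ald} T. L. Alderson, Bounds on MLDR codes over $\Z_{p^t}$, arXiv:2408.11107.
\bibitem{BaW} J. Bariffi and V. Weger, Better bounds on the minimal Lee distance, arXiv:2307.06079.
\bibitem{BW} E. Byrne and V. Weger, Bounds in the Lee metric and optimal codes, \emph{Finite Fields Appl.} 87 (2023), 102151.
\bibitem{CW} J. C. Y. Chiang and J. K. Wolf, On channels and codes for the Lee metric, \emph{Information and Control} 19 (1971), 159--173.
\bibitem{GS} B. Green and T. Sanders, A quantitative version of the idempotent theorem in harmonic analysis, \emph{Ann. of Math.} 168 (2008), 1025--1054.
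\bibitem{GSZ} V. Gritsenko, N.-P. Skoruppa and D. Zagier, Theta blocks, arXiv:1907.00188.
\bibitem{Lee} C. Y. Lee, Some properties of nonbinary error-correcting codes, \emph{IRE Trans. Inform. Theory} 4 (1958), 77--82.
\bibitem{RST} E. R\"aty, B. Sudakov and I. Tomon, Positive discrepancy, MaxCut, and eigenvalues of graphs, arXiv:2311.02070.
\bibitem{SS} G. Solomon and J. J. Stiffler, Algebraically punctured cyclic codes, \emph{Information and Control} 8 (1965), 170--179.
\bibitem{Wood} J. A. Wood, The structure of linear codes of constant weight, \emph{Trans. Amer. Math. Soc.} 354 (2002), 1007--1026.
\bibitem{WG} A. D. Wyner and R. L. Graham, An upper bound on minimum distance for a $k$-ary code, \emph{Information and Control} 13 (1968), 46--52.
\end{thebibliography}

\end{document}
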